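\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\pte}{\mathrm{p}_{\mathrm{te}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof for Minimax Risk Classification under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, a classifier can be learned by minimizing its worst-case loss over the distributions that have the test marginal and satisfy weighted moment constraints.
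The main theorem of Segovia-Mart\'in, Mazuelas, and Liu (2023) obtains such a classifier from any solution of a finite-dimensional convex problem.
However, its proof rests on a strong duality theorem and is carried out only for finitely many instances.
We give a short proof that uses no duality, minimax, or separation theorem.
It maximizes an entropy with a quadratic penalty, and a single comparison along a line segment shows that the maximizer is a worst-case distribution.
The proof covers 0-1-loss and log-loss together, holds for arbitrary instance spaces, and requires no interior-point condition.
The accompanying generalization bounds follow in a few lines.
\end{abstract}

\section{Introduction}

In supervised learning under covariate shift, the distribution of instances changes between training and testing while that of labels given instances does not.
Classical methods compensate by weighting either the training samples \citep{Shimodaira2000} or the features of the testing samples \citep{Liu2014}.
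\citet{Segovia2023} combine both kinds of weights in a minimax risk classifier (MRC).
Their main result, Theorem~3.1, shows that a minimax problem over all classification rules is solved by minimizing an explicit convex function of finitely many parameters.
The framework has since been extended to other shifts \citep{Segovia2025}, and similar problems have been studied for further losses \citep{Bondugula2026}.

Results of this type are usually derived from general theorems of convex analysis.
One route applies strong duality to the adversary's problem for each classification rule \citep{Segovia2023,Mazuelas2023}.
Another exchanges the two players by a minimax theorem and then dualizes a maximum entropy problem \citep{Farnia2016,Mazuelas2022}.
However, both routes leave the essential inequality to the theorem invoked, whose hypotheses need further attention when there are infinitely many instances.

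This paper proves that inequality directly.
Our starting point is that the theorem already supplies an optimal parameter vector, so that no multipliers have to be found.
It is enough to use that vector once in an augmented Lagrangian, a classical device from optimization \citep{Hestenes1969,Powell1969,Rockafellar1973}.
The contributions are the following.
\begin{itemize}
\item We prove Theorem~3.1 of \citet{Segovia2023} for both losses from a pointwise inequality and one elementary maximization.
\item We cover arbitrary measurable instance spaces with the same argument, and obtain a worst-case distribution along the way.
\item We deduce their generalization bounds (Theorem~3.2) from the same pointwise inequality, which removes a second duality argument (their Lemma~B.1).
\end{itemize}

\textbf{Notations.}
Vectors are written in bold; $|\cdot|$ and $\preceq$ act on vectors component by component; $\|\cdot\|$ is the Euclidean norm; $(a)_+=\max(a,0)$; $|\C|$ is the cardinality of a set $\C$; $\E_{\p}$ is expectation under $\p$; and $0\log 0=0$.

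\section{Preliminaries}

We first fix the setting and recall the convex problem that defines double-weighted MRCs, and then review the existing proofs.

\textbf{Setup.}
The instances form a measurable space $\X$ and the labels a finite set $\Y$.
A classification rule $\h$ assigns to each $x$, measurably, a probability vector $\h(\cdot|x)$ on $\Y$.
The two losses are
\[
\ell_{01}(\h,(x,y))=1-\h(y|x),\qquad \ell_{\log}(\h,(x,y))=-\log\h(y|x),
\]
and $\ell(\h,\p)\in[0,\infty]$ is the expected loss under a distribution $\p$ on $\X\times\Y$.
The test distribution is $\pte$, and the risk of $\h$ is $R(\h)=\ell(\h,\pte)$.
We write $\mathcal{P}$ for the set of distributions on $\X\times\Y$ with marginal $\pte(x)$.
Each $\p\in\mathcal{P}$ is identified with its conditional probabilities $\p(y|x)$, which exist because $\Y$ is finite.

\subsection{Minimax risk classifiers}

Let $\Phi_\alpha(x,y)=\alpha(x)\Phi(x,y)\in\mathbb{R}^m$ be a feature mapping multiplied by a testing weight.
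Given $\btau,\blam\in\mathbb{R}^m$, the uncertainty set and its minimax risk are
\begin{equation}\label{eq:U}
\U=\{\p\in\mathcal{P}:\ |\E_{\p}\Phi_\alpha-\btau|\preceq\blam\},
\qquad
R(\U)=\inf_{\h}\sup_{\p\in\U}\ell(\h,\p).
\end{equation}
A rule that attains the infimum is an $\ell$-MRC for $\U$.
In the double-weighting method, $\btau$ is a weighted average of training features. Here it can be any vector.

For $\bmu\in\mathbb{R}^m$ and $x\in\X$, abbreviate $s_y=\Phi_\alpha(x,y)^\T\bmu$.
Following \citet{Segovia2023}, define for 0-1-loss and log-loss, respectively,
\begin{align}
\varphi_{01}(\bmu,x)&=1+\max_{\emptyset\neq\C\subseteq\Y}\frac{\sum_{y\in\C}s_y-1}{|\C|},
&\h_{\bmu}(y|x)&=\big(s_y-\varphi_{01}(\bmu,x)+1\big)_+,\label{eq:01}\\
\varphi_{\log}(\bmu,x)&=\log\sum_{y\in\Y}\exp s_y,
&\h_{\bmu}(y|x)&=\exp\big(s_y-\varphi_{\log}(\bmu,x)\big).\label{eq:log}
\end{align}
The parameters are learned by minimizing over $\mathbb{R}^m$ the function
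\begin{equation}\label{eq:F}
F(\bmu)=-\btau^\T\bmu+\E_{\pte(x)}\varphi_\ell(\bmu,x)+\blam^\T|\bmu|.
\end{equation}
Throughout, each $\Phi_\alpha(\cdot,y)$ is measurable and integrable under $\pte(x)$.
Integrability only says that the expectation in \eqref{eq:F} is finite for all $\bmu$.
Indeed, $\varphi_\ell-\max_y s_y$ is bounded, and $\bmu$ can be taken to be plus or minus a coordinate vector.
In particular, weights and features may be unbounded.

\subsection{Main existing proofs}\label{sec:existing}

\textbf{Duality for each rule.}
For finite $\X$, \citet{Segovia2023} write the supremum in \eqref{eq:U} as a linear program and apply strong duality, with two multipliers per feature and one per instance.
They then merge the former and eliminate the latter together with $\h$.
For infinite $\X$ they refer to Fenchel duality, as used by \citet{Mazuelas2023}.
In that work, Theorem~1 treats uncertainty sets without a fixed marginal, and imposes interior-type conditions when $\X$ is infinite.
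\citet{Liu2017} also use strong Lagrangian duality for covariate shift with general losses.

\textbf{Maximum entropy.}
\citet{Grunwald2004} relate minimax decisions to distributions of maximum generalized entropy.
\citet{Farnia2016} develop this relation for a fixed marginal by combining a saddle-point theorem with conjugate duality; see also \citet{Mazuelas2022}.
For binary labels and finitely many instances, \citet{Balsubramani2015} characterize the strategies of both players in a closely related game.

\section{Direct Construction of the Saddle Point}\label{sec:main}

We begin with the penalized problem on which the proof is based.
We then state the theorem, relate the argument to earlier techniques, and give the generalization bounds.

\subsection{Penalized entropy}

The entropies of $\p\in\mathcal{P}$ associated with the two losses are
\[
H_{01}(\p)=\E_{\pte(x)}\Big\{1-\max_{y}\p(y|x)\Big\},
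\qquad
H_{\log}(\p)=-\E_{\pte(x)}\sum_{y}\p(y|x)\log\p(y|x).
\]
Both are bounded and concave, and
\begin{equation}\label{eq:H}
H_\ell(\p)\leq\ell(\h,\p)\quad\text{for every rule }\h.
\end{equation}
For 0-1-loss this holds because an average does not exceed a maximum, and for log-loss it is Gibbs' inequality.

Let $\K$ be the convex set of pairs $v=(\p,\bz)$ with $\p\in\mathcal{P}$, $\bz\in\mathbb{R}^m$, and $|\bz-\btau|\preceq\blam$. Put
\[
\br(v)=\E_{\p}\Phi_\alpha-\bz,
\qquad
L(v,\bmu)=H_\ell(\p)+\br(v)^\T\bmu.
\]
The residual $\br$ is affine in $v$, and $\br(v)=\mathbf{0}$ implies $\p\in\U$.
Given a minimizer $\bmu^*$ of $F$, we maximize over $\K$ the concave function
\begin{equation}\label{eq:J}
J(v)=L(v,\bmu^*)-\tfrac12\|\br(v)\|^2 .
\end{equation}
If a maximizer has residual $\br^*$, the proof shows that replacing $\bmu^*$ by $\bmu^*-\br^*$ lowers $F$ by at least $\|\br^*\|^2$.
Hence the residual must vanish.

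\subsection{Characterization of MRCs}

The first assertion below is Theorem~3.1 of \citet{Segovia2023}. The second is the form in which we prove it.

\begin{theorem}\label{th:main}
Let $\ell$ be the 0-1-loss or the log-loss, let $\U$ in \eqref{eq:U} be non-empty, and let $\bmu^*$ minimize $F$.
Then $\h_{\bmu^*}$ is an $\ell$-MRC for $\U$ and $R(\U)=F(\bmu^*)$.
Moreover, there is $\p^*\in\U$ such that
\begin{equation}\label{eq:saddle}
\ell(\h_{\bmu^*},\p)\leq F(\bmu^*)\leq\ell(\h,\p^*)
\quad\text{for all }\p\in\U\text{ and all rules }\h.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

\textbf{Remarks.}
The only existence result used is that $J$ attains its maximum.
For finite $\X$ this is the extreme value theorem, and in general it follows from the parallelogram law (Lemma~\ref{lem:max}).
There are no multipliers indexed by instances and no subdifferentials.
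Competing rules enter only through \eqref{eq:H}, so that rules with infinite log-loss need no separate treatment.

\textbf{Role of the penalty.}
Maximizing $L(\cdot,\bmu^*)$ alone is not enough for 0-1-loss.
Take one instance, two labels, $\Phi_\alpha$ equal to the indicator of the first label, $\tau=3/4$, and $\lambda=0$.
Then $F(\mu)=\max\{0,\mu,(1+\mu)/2\}-3\mu/4$ and $\mu^*=1$.
Every $\p$ with $\p(1|x)\geq1/2$ maximizes $L(\cdot,\mu^*)$, but only the one with $\p(1|x)=3/4$ lies in $\U$.
The penalty resolves such ties at all instances at once.

\textbf{Relation with existing techniques.}
The ingredients have clear precedents.
The expression of $\varphi_\ell$ as a maximum of entropy plus a linear term appears for both losses in \citet{Farnia2016}.
The pointwise inequality \eqref{eq:point} below is the dual feasibility constraint in \citet{Mazuelas2022} and \citet{Segovia2023}, and the latter also verify that $\h_{\bmu}$ is normalized.
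The function $J$ is the augmented Lagrangian of \citet{Hestenes1969} and \citet{Powell1969}.
Its exactness at an optimal multiplier in convex programs, and the view of $\bmu^*-\br^*$ as a proximal step, are due to \citet{Rockafellar1973,Rockafellar1976}.
Quadratic penalties were used to prove multiplier rules by \citet{McShane1973}.
What this paper adds is the use of that single step in place of the duality and minimax theorems in Section~\ref{sec:existing}.
None of these works is invoked in the proof.

\subsection{Generalization bounds}

Let $\btau_\infty=\E_{\pte}\Phi_\alpha$, and let $F_\infty$ be the function \eqref{eq:F} with $(\btau,\blam)$ replaced by $(\btau_\infty,\mathbf{0})$.
The next result is Theorem~3.2 of \citet{Segovia2023}.
As in their proof, the MRC in question is the one determined by $\bmu^*$.

\begin{theorem}\label{th:bounds}
Under the hypotheses of Theorem~\ref{th:main}, let $\bmu_\infty$ minimize $F_\infty$ and set $R^\infty=F_\infty(\bmu_\infty)$. Then
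\begin{align}
R(\h_{\bmu^*})&\leq R(\U)+\big(|\btau-\btau_\infty|-\blam\big)^\T|\bmu^*|,\label{eq:b1}\\
R(\h_{\bmu^*})&\leq R^\infty+\blam^\T\big(|\bmu_\infty|-|\bmu^*|\big)+|\btau-\btau_\infty|^\T|\bmu_\infty-\bmu^*|.\label{eq:b2}
\end{align}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

\section{Conclusion}

The characterization of double-weighted MRCs was originally obtained by dualizing the adversary's problem for every rule.
This paper obtains it from one maximization of a penalized entropy, in which the optimality of the given parameters forces the moment constraints to hold.
The argument is the same for both losses and for finite or infinite instance spaces, and its pointwise inequality also yields the generalization bounds.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
\emph{Upper bound.}
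Fix any $\bmu$. Then $\h_{\bmu}$ is a classification rule.
This is clear for log-loss.
For 0-1-loss, \eqref{eq:01} says that $\sum_{y\in\C}(s_y-\varphi_{01}+1)\leq1$ for all $\C$, with equality for some $\C$, and the largest of these sums is $\sum_y\h_{\bmu}(y|x)$.
For both losses, the definition of $\h_{\bmu}$ gives
\begin{equation}\label{eq:point}
\ell(\h_{\bmu},(x,y))+\Phi_\alpha(x,y)^\T\bmu\leq\varphi_\ell(\bmu,x).
\end{equation}
Given $v=(\p,\bz)\in\K$, integrate \eqref{eq:point} under $\p$ and add $-\bz^\T\bmu\leq-\btau^\T\bmu+\blam^\T|\bmu|$.
Together with \eqref{eq:H}, this yields
\begin{equation}\label{eq:weak}
L(v,\bmu)\leq\ell(\h_{\bmu},\p)+\br(v)^\T\bmu\leq F(\bmu).
\end{equation}
For $\p\in\U$ we may take $\bz=\E_{\p}\Phi_\alpha$, which proves the left inequality in \eqref{eq:saddle}.

\emph{Equality case.}
For each $\bmu$, some $v\in\K$ satisfies $L(v,\bmu)=F(\bmu)$.
Take $z_i=\tau_i-\lambda_i\operatorname{sign}(\mu_i)$, which is allowed because $\U\neq\emptyset$ forces $\blam\succeq\mathbf{0}$.
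For log-loss, take $\p(\cdot|x)=\h_{\bmu}(\cdot|x)$.
For 0-1-loss, take $\p(\cdot|x)$ uniform on a maximizing set $\C$ in \eqref{eq:01}, so that its entropy is $1-1/|\C|$. Choosing the first such set in a fixed order makes $\p$ measurable.
In both cases, the entropy of $\p(\cdot|x)$ plus $\sum_y\p(y|x)s_y$ equals $\varphi_\ell(\bmu,x)$, as required.

\emph{Lower bound.}
Let $v^*=(\p^*,\bz^*)$ maximize $J$ over $\K$ (Lemma~\ref{lem:max}), and put $\br^*=\br(v^*)$.
Choose $v\in\K$ with $L(v,\bmu^*-\br^*)=F(\bmu^*-\br^*)$.
Since $L(\cdot,\bmu^*)$ is concave and $\br$ is affine, for $0<t\leq1$ we have
\begin{align*}
0\geq\frac{J\big((1-t)v^*+tv\big)-J(v^*)}{t}
&\geq L(v,\bmu^*)-L(v^*,\bmu^*)-(\br(v)-\br^*)^\T\br^*-\frac t2\|\br(v)-\br^*\|^2\\
&=F(\bmu^*-\br^*)-L(v^*,\bmu^*)+\|\br^*\|^2-\frac t2\|\br(v)-\br^*\|^2 .
\end{align*}
Let $t\to0$. Using the minimality of $\bmu^*$ on the left and \eqref{eq:weak} on the right, we get
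\[
F(\bmu^*)+\|\br^*\|^2\leq F(\bmu^*-\br^*)+\|\br^*\|^2\leq L(v^*,\bmu^*)\leq F(\bmu^*).
\]
Hence $\br^*=\mathbf{0}$, so that $\p^*\in\U$ and $H_\ell(\p^*)=L(v^*,\bmu^*)=F(\bmu^*)$.
By \eqref{eq:H}, this proves the right inequality in \eqref{eq:saddle}.
Thus every rule has worst-case loss at least $F(\bmu^*)$ over $\U$, while $\h_{\bmu^*}$ has worst-case loss at most $F(\bmu^*)$.
\end{proof}

It remains to record that the maximizer exists. This is a standard Hilbert space argument, included for completeness.

\begin{lemma}\label{lem:max}
The function $J$ in \eqref{eq:J} attains its maximum over $\K$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:max}}]
For finite $\X$, the set $\K$ is compact and $J$ is continuous.
In general, $J$ is bounded and $\K$ is a non-empty bounded subset of the Hilbert space $\mathcal{H}=L^2(\pte(x);\mathbb{R}^{|\Y|})\times\mathbb{R}^m$.
The sets $\K_n=\{v\in\K: J(v)\geq\sup J-1/n\}$ are non-empty, convex, and decreasing, so that $d_n=\inf_{v\in\K_n}\|v\|_{\mathcal{H}}^2$ increases to a finite limit $d$.
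Pick $v_n\in\K_n$ with $\|v_n\|_{\mathcal{H}}^2\leq d+1/n$.
For $k\geq n$, the midpoint of $v_k$ and $v_n$ lies in $\K_n$, and the parallelogram law gives
\[
\|v_k-v_n\|_{\mathcal{H}}^2\leq4(d+1/n)-4d_n\longrightarrow0 .
\]
Therefore $v_n$ converges in $\mathcal{H}$, and along a subsequence its conditional probabilities converge almost everywhere.
The limit $v^*$ thus lies in $\K$, and $J(v^*)=\sup J$ by dominated convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:bounds}}]
Integrating \eqref{eq:point} under $\pte$ with $\bmu=\bmu^*$ gives
\[
R(\h_{\bmu^*})\leq F(\bmu^*)+(\btau-\btau_\infty)^\T\bmu^*-\blam^\T|\bmu^*|.
\]
Substituting $F(\bmu^*)=R(\U)$ gives \eqref{eq:b1}.
Substituting instead
$F(\bmu^*)\leq F(\bmu_\infty)=R^\infty-(\btau-\btau_\infty)^\T\bmu_\infty+\blam^\T|\bmu_\infty|$
gives \eqref{eq:b2}.
In both cases we use $\mathbf{a}^\T\mathbf{b}\leq|\mathbf{a}|^\T|\mathbf{b}|$.
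\end{proof}

\end{document}
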